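# How Many Variables Does a Bounded Functional ANOVA Model Need? A Sharp Junta Theorem for Hölder Components and Lower Bounds for Bayesian-TPNN

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian-TPNN is a Bayesian neural network for the functional ANOVA model whose consistency theory treats the input dimension $p$ as fixed. We study how far that theory extends when $p$ grows. We consider bounded, centered functions on $[0,1]^p$ with $\alpha$-Hölder components of order at most a fixed $d$, and assume no sparsity. Our main result is that $O(\delta^{-1-\kappa/(2\alpha)})$ variables always suffice to reach squared $L_2$ error $\delta$, and that some functions need this many. Here $\kappa=\lfloor (d+1)^2/4\rfloor$ for $d\ge2$, and $\kappa=0$ for $d=1$.

We apply this to Gaussian regression with a design density bounded above and below uniformly in $p$. The minimax risk is of exact order $(\log p/n)^{2\alpha/(4\alpha+\kappa)}$ when $n^{\nu}\le\log p\le n$ and $\nu$ exceeds an explicit threshold. The truncated Bayesian-TPNN posterior is uniformly consistent if and only if $\log p=o(n)$. However, it misses the minimax rate by a power of $n$ whenever $\log p\asymp n^\nu$ with $0<\nu<1$. A tempered posterior whose prior reuses variables attains the minimax rate when $\nu$ is close enough to one.

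## 1 Introduction

The functional ANOVA model explains a function through components that each involve a few inputs. Park et al. (2025a) proposed Bayesian-TPNN, in which the input set of each hidden node is itself a parameter, so that the components need not be listed beforehand. Their consistency theorem assumes Lipschitz components and a fixed dimension $p$, and its proof truncates the prior at a level of order $2^p$. The method is meant for large $p$: one of their data sets has $n=57$ and $p=54{,}675$, so that $\log p\approx n^{0.59}$. The rate theorems for the related models ANOVA-BART (Park et al., 2025b) and SCAN (Park et al., 2026) also treat $p$ as a constant.

When $\log p$ is a power of $n$, much of the statistical cost lies in finding the relevant variables. High-dimensional theory usually assumes that their number is small (Raskutti et al., 2012; Yang and Tokdar, 2015). Raskutti et al. also observed that a bound on the whole function can improve the rate for sparse additive models.

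For binary inputs, no sparsity assumption is needed. A bounded function of degree $d$ is within squared error $\delta$ of a *junta*, that is, a function of few variables, of size $2^{O(d)}\delta^{-2}$ (Dinur et al., 2007). The sample complexity and metric entropy of such functions are logarithmic in $p$ (Eskenazis and Ivanisvili, 2022; Eskenazis et al., 2023). Recent work gives related coefficient inequalities on finite alphabets (Slote and Volberg, 2026) and minimax rates on the Boolean cube under an influence budget (Biau, 2026).

For continuous inputs, boundedness and low order alone give no junta theorem, because the value of one input can point to any number of others. Continuous junta theorems such as that of Bouyrie (2017) bound the total influence of the whole function. The assumptions of the functional ANOVA literature control only the smoothness of each component separately.

In this paper, we show that componentwise smoothness restores the junta property, and we find the sharp exponent. *The extremal functions use about half of the positions in each interaction as an address. They use the other half for cancellation, which makes the components small and so allows the address to be very fine.* The contributions are as follows.

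- For bounded functions of fixed order with Hölder components, we determine the worst-case number of variables needed for squared error $\delta$, up to a constant factor (Theorem 3.1).
- For Gaussian regression with uniformly bounded design densities, we obtain the minimax rate up to a constant factor when $\log p$ is a sufficiently large power of $n$ (Theorem 3.2).
- In the same model, the truncated Bayesian-TPNN posterior is uniformly consistent exactly when $\log p=o(n)$, but is polynomially suboptimal when $\log p\asymp n^\nu$, $0<\nu<1$ (Theorems 3.3 and 3.4). For the tempered posterior and $\nu$ close to one, an urn prior removes the loss (Theorem 3.5).

## 2 Preliminaries

### 2.1 Notation

Let $[p]=\{1,\dots,p\}$ and $\mathbf x_S=(x_j,\,j\in S)$. The norm $\|\cdot\|$ is the $L_2$ norm under the uniform distribution, and $\sigma(u)=1/(1+e^{-u})$.

Fix an integer $d\ge1$ and constants $\alpha,L,B>0$ and $\Lambda\ge1$, and let $p\ge d$. Positive constants $c,C$ may depend on $d,\alpha,L,B,\Lambda$ and, in statements about posteriors, on the hyperparameters. They never depend on $n$, $p$ or $\delta$.

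The Hölder ball $\mathcal H^\alpha_L$ consists of the functions whose derivatives of order at most $\ell=\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$. The case $\alpha=1$ is the assumption of Park et al. (2025a).

### 2.2 Functional ANOVA model

A function $f_S(\mathbf x_S)$ satisfies the sum-to-zero condition if its integral over each single coordinate in $S$ vanishes identically. Our class is
$$
\mathcal F_p=\Big\{f=\sum_{1\le|S|\le d}f_S:\ f_S\in\mathcal H_L^\alpha\text{ is sum-to-zero},\ \|f\|_\infty\le B\Big\}.
$$
We omit the intercept because the prior below has none. Sum-to-zero components are orthogonal, so $\|f-f_0\|^2=\sum_S\|f_S-f_{0,S}\|^2$ is the total error of all components.

### 2.3 Probability model

The data $\mathcal D^{(n)}$ consist of $n$ independent copies of $(\mathbf X,Y)$, where
$$
Y=f_0(\mathbf X)+\epsilon,\qquad f_0\in\mathcal F_p,
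$$
and $\epsilon\sim N(0,1)$ is independent of $\mathbf X$. The density of $\mathbf X$ on $[0,1]^p$ is any function with values in $[1/\Lambda,\Lambda]$. All results hold for every such density, including the uniform one. The minimax risk is
$$
\mathfrak M_{n,p}=\inf_{\hat f}\sup_{f_0\in\mathcal F_p}\mathbb E_0\|\hat f-f_0\|^2 .
$$

### 2.4 Bayesian-TPNN

As in the theory of Park et al. (2025a), we center the basis functions under the uniform distribution. The network is
$$
f(\mathbf x)=\sum_{k=1}^K\beta_k\prod_{j\in S_k}\phi(x_j\mid b_{j,k},\gamma_{j,k}),\qquad
\phi(x\mid b,\gamma)=1-\frac{\sigma((x-b)/\gamma)}{\int_0^1\sigma((u-b)/\gamma)\,du}.
$$
Their prior $\pi$, with $K_{\max}=n$ and fixed hyperparameters, is the following.

- $\pi(K=k)\propto n^{-C_0k}$ for $0\le k\le n$.
- The sets $S_k$ are independent. Each has size $s\in[p]$ with probability $w_s\propto(1-q_s)\prod_{i<s}q_i$ and is uniform given its size. Here $q_i=\alpha_{\rm adding}(1+i)^{-\gamma_{\rm adding}}\in(0,1)$, so $w_s\ge c$ for $s\le d$.
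- Independently, $\beta_k\sim N(0,\sigma_\beta^2)$, $b_{j,k}\sim{\rm Uniform}(0,1)$ and $\gamma_{j,k}\sim{\rm Gamma}(a_\gamma,b_\gamma)$.

Let $\pi_\xi$ be $\pi$ conditioned on $\|f\|_\infty\le\xi$, with $\pi_\infty=\pi$. Let $\mathcal L(f)$ be the likelihood ratio of $f$ to $f_0$. The posterior computed with noise variance $\eta\ge1$ is
$$
\pi_{\xi,\eta}(df\mid\mathcal D^{(n)})\propto\mathcal L(f)^{1/\eta}\,\pi_\xi(df).
$$
The choice $\eta=1$ gives the ordinary posterior, and $\eta>1$ gives a tempered posterior.

## 3 Sharp bounds in growing dimension

The results involve three exponents:
$$
\kappa=\max_{0\le k\le d-1}k(d+1-k),\qquad
\rho=\frac{2\alpha}{4\alpha+\kappa},\qquad
\tau=\frac{2\alpha}{(d+1)(2\alpha+d)},
$$
where the maximum is over integers. Thus $\kappa=\lfloor(d+1)^2/4\rfloor$ for $d\ge2$, and $\tau<\rho$ for all $d$.

### 3.1 The number of relevant variables

The squared distance from $f$ to the functions of $\mathbf x_J$ is $\sum_{S\not\subseteq J}\|f_S\|^2$. Define
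$$
V(\delta)=\sup_{p}\ \sup_{f\in\mathcal F_p}\ \min\Big\{|J|:\sum_{S\not\subseteq J}\|f_S\|^2\le\delta\Big\}.
$$

**Theorem 3.1 (Sharp junta theorem).** *For all sufficiently small $\delta>0$,*
$$
c\,\delta^{-1-\kappa/(2\alpha)}\le V(\delta)\le C\,\delta^{-1-\kappa/(2\alpha)}.
$$

The upper bound is proved in Appendix A. At any single input point, only $O(1/\delta)$ variables have influence above $\delta$. The difficulty is that this set changes from point to point, and smoothness limits how quickly it can do so. The lower bound comes from the example in Section 4.

### 3.2 Minimax rate

**Theorem 3.2 (Minimax rate).** *For all large $n$ and all $p\ge n^3$,*
$$
c\min\Big\{1,\Big(\frac{\log p}{n}\Big)^{\rho}\Big\}\le\mathfrak M_{n,p}\le C\Big(\frac{\log p}{n}\Big)^{\rho}+C\Big(\frac{\log n}{n}\Big)^{\tau}.
$$
*In particular, $\mathfrak M_{n,p}\asymp(\log p/n)^\rho$ whenever $n^{1-\tau/\rho}\log n\le\log p\le n$.*

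### 3.3 Posterior consistency

**Theorem 3.3 (Exact range of consistency).** *Fix $\xi\in(B,\infty)$ and let $p=p_n$. Then*
$$
\sup_{f_0\in\mathcal F_p}\mathbb E_0\,\pi_{\xi,1}\big(\|f-f_0\|^2>\varepsilon\mid\mathcal D^{(n)}\big)\to0\quad\text{for every }\varepsilon>0
$$
*if and only if $\log p=o(n)$.*

Thus Bayesian-TPNN is uniformly consistent whenever any method is, and its truncation level need not grow with $p$.

### 3.4 Posterior lower bound

**Theorem 3.4 (Lower bound for Bayesian-TPNN).** *Fix $\nu\in(0,1)$, $\eta\ge1$ and $\xi\in(0,\infty]$, and let $n^3\le p\le\exp(n^\nu)$. There are $f_0\in\mathcal F_p$, depending on $n$, such that*
$$
\mathbb E_0\,\pi_{\xi,\eta}\Big(\|f-f_0\|^2\le\frac{c}{\log n}\Big(\frac{\log p}{n}\Big)^{\tau}\ \Big|\ \mathcal D^{(n)}\Big)\to0 .
$$
*The same holds for functions $f_0$ with a single nonzero component if the threshold is replaced by $c\{\log p/(n\log n)\}^{2\alpha/(2\alpha+d)}$.*

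When $\log p\asymp n^\nu$, the first threshold exceeds both terms of the upper bound in Theorem 3.2 by a power of $n$. An optimal method pays $\log p$ once for each relevant variable. The prior $\pi$ pays it again for every node that uses that variable.

### 3.5 A prior that attains the minimax rate

Park et al. (2025a) suggest proposing variables in their MCMC algorithm according to how often the current network uses them. A change of proposal leaves the posterior, and hence Theorem 3.4, unchanged. We therefore place this rule in the prior, as Linero (2018) did for regression trees.

Let $\pi^{\rm urn}$ differ from $\pi$ only in the law of the sets $S_k$. Each node draws a size $s$ from $(w_s)$, draws $s$ indices from a common urn, and takes $S_k$ to be the set of distinct indices drawn. After $t$ draws, of which $t_j$ equal $j$, the next draw equals $j$ with probability $(t_j+1/p)/(t+1)$. Put
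$$
\lambda=d\Big(1+\frac{\kappa}{2\alpha}+\frac{d+1}{2\min(\alpha,1)}\Big),\qquad \nu_1=1-\frac1{\rho(1+\lambda)}\in(0,1).
$$

**Theorem 3.5 (Urn prior).** *Fix $\xi\in(B,\infty)$ and $\nu\in(\nu_1,1)$, and let $n^\nu\le\log p\le n$. For every $M_n\to\infty$,*
$$
\sup_{f_0\in\mathcal F_p}\mathbb E_0\,\pi^{\rm urn}_{\xi,2}\Big(\|f-f_0\|^2>M_n\Big(\frac{\log p}{n}\Big)^\rho\ \Big|\ \mathcal D^{(n)}\Big)\to0 .
$$

This prior does not use $d$, $\alpha$ or $L$. Since Theorem 3.4 also covers $\eta=2$, tempering alone cannot give this rate.

## 4 The extremal example

Fix a nonzero $C^\infty$ function $\psi$ supported in $[0,1/2]$, with $|\psi|\le1$ and $\int\psi=0$. For $t\in[N]$, let
$$
\psi_{N,t}(x)=\psi\big(Nx-(t-1)/2\big).
$$
These functions are supported in $[0,1/2]$, and at most one of them is nonzero at any point. Also $\|\psi_{N,t}\|^2=\|\psi\|^2/N$.

Let $k$ attain the maximum defining $\kappa$, and let $s=d-k$. For an integer $m\ge1$ and a small constant $c_2$, set
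$$
a=c_2m^{-(s+1)/2},\qquad N=\lceil m^{(s+1)/(2\alpha)}\rceil .
$$
We use three disjoint groups of inputs:

- address variables $x_1,\dots,x_k$;
- shared variables $z_{l,i}$, for $l\in[s-1]$ and $i\in[m]$;
- distinct leaf variables $x_{j(\mathbf t,i)}$, for $\mathbf t\in[N]^k$ and $i\in[m]$.

For signs $\omega_{\mathbf i}\in\{\pm1\}$, define
$$
f(\mathbf x)=a\sum_{\mathbf t\in[N]^k}\ \prod_{l=1}^k\psi_{N,t_l}(x_l)\sum_{\mathbf i\in[m]^s}\omega_{\mathbf i}\,\psi\big(x_{j(\mathbf t,i_s)}\big)\prod_{l=1}^{s-1}\psi(z_{l,i_l}).\tag{1}
$$

Random signs keep the inner sum of order $m^{(s+1)/2}$, as in the Kahane–Salem–Zygmund inequality (Kahane, 1985). The address is a continuous analogue of the decision trees in Eskenazis et al. (2023). The two devices reinforce each other: each component has amplitude only $a$, so it can resolve about $a^{-k/\alpha}$ addresses without leaving the Hölder ball.

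The squared norm of $f$ is of order $1/m$, and it is divided equally among $mN^k\asymp m^{1+\kappa/(2\alpha)}$ leaves. Appendix B verifies these claims. Table 1 lists the resulting exponents. The pattern suggested by the first four orders breaks at $d=5$.

**Table 1: Exponents for Lipschitz components ($\alpha=1$).**

| Order $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Number of variables, $1+\kappa/2$ | 1 | 2 | 3 | 4 | 11/2 | 7 |
| Minimax exponent $\rho$ | 1/2 | 1/3 | 1/4 | 1/5 | 2/13 | 1/8 |
| Exponent $\tau$ in Theorem 3.4 | 1/3 | 1/6 | 1/10 | 1/15 | 1/21 | 1/28 |

## 5 Conclusion

Bounded functions of fixed order with Hölder components depend essentially on a number of variables that is free of $p$. The sharp exponent of this number grows quadratically with the order, and it determines the minimax rate when $\log p$ is a large power of $n$. Under our design assumption, Bayesian-TPNN is consistent on the largest possible range of dimensions, but its independent choice of input sets costs a power of $n$.

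We do not prove an upper bound matching Theorem 3.4 for the original prior. Theorem 3.5 uses tempering and covers a narrower range of $p$ than Theorem 3.2 in general. We have not optimized the dependence of the constants on $d$.

---

# Appendix

## A Proof of the upper bound in Theorem 3.1

Fix $f\in\mathcal F_p$ and $\delta\in(0,1]$. In this section $\mathbf X$ is uniform on $[0,1]^p$, and $S$ ranges over sets with $1\le|S|\le d$. Define the local influence
$$
I_j(\mathbf x)=\max_{y\in[0,1]}\Big(\sum_{S\ni j}f_S(y,\mathbf x_{S\setminus\{j\}})^2\Big)^{1/2},
$$
where $y$ occupies coordinate $j$. This function is continuous and does not depend on $x_j$.

### A.1 Proof outline

- **(STEP 1)** The sum of the local influences is bounded at every point.
- **(STEP 2)** After discarding squared norm $O(\delta)$, few components are active on average, even when some coordinates are fixed.
- **(STEP 3)** For each $j$, either $\mathbb EI_j\ge c\delta^{1+\kappa/(2\alpha)}$, or the remaining squared norm of the components containing $j$ is at most $C\delta\,\mathbb EI_j$.
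- **(STEP 4)** We keep the variables of the first kind.

Step 1 adapts the mixed-norm argument behind the Bohnenblust–Hille inequality (see Defant et al., 2019). Step 3 controls moments through conditional means, an idea familiar from U-statistics (Giné et al., 2000) and global hypercontractivity (Keevash et al., 2024).

### A.2 Verifying (STEP 1)

**Lemma A.1.** *For every $\mathbf x$, we have $\sum_jI_j(\mathbf x)\le A:=d(10e)^dB$.*

*Proof.* Fix $\mathbf x,\mathbf y\in[0,1]^p$. For $\mathbf u,\mathbf v\in[0,1/2]^p$, let the coordinates $Z_j$ be independent. Let $Z_j$ equal $x_j$ with probability $u_j$, equal $y_j$ with probability $v_j$, and otherwise be uniform. By the sum-to-zero condition,
$$
\mathbb Ef(\mathbf Z)=P(\mathbf u,\mathbf v):=\sum_S\sum_{R\subseteq S}f_S(\mathbf y_R,\mathbf x_{S\setminus R})\prod_{j\in R}v_j\prod_{j\in S\setminus R}u_j .
$$
So $P$ has degree at most $d$ and is bounded by $B$ on $[0,1/2]^{2p}$.

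Let $\mathbf z_0=(1/4,\dots,1/4)$ and $\mathbf z\in[-1,1]^{2p}$. The polynomial $t\mapsto P(\mathbf z_0+t(\mathbf z-\mathbf z_0))$ is bounded by $B$ on $[-1/5,1/5]$. The extremal property of the Chebyshev polynomial $T_d$ gives $|P(\mathbf z)|\le T_d(5)B\le10^dB$.

Now let $\mathbf u,\mathbf v\in[-1,1]^p$. Bernstein's inequality for the derivative of $t\mapsto P(\mathbf u,t\mathbf v)$ at zero gives
$$
\Big|\sum_jv_jG_j(\mathbf u)\Big|\le d10^dB,\qquad
G_j(\mathbf u):=\sum_{S\ni j}f_S(y_j,\mathbf x_{S\setminus\{j\}})\prod_{i\in S\setminus\{j\}}u_i .
$$
Choosing $v_j$ as the sign of $G_j(\mathbf u)$ yields $\sum_j|G_j(\mathbf u)|\le d10^dB$.

Average over uniform $\mathbf u\in\{\pm1\}^p$. Every polynomial $G$ of degree at most $d$ satisfies $(\mathbb EG^2)^{1/2}\le e^d\,\mathbb E|G|$ (O'Donnell, 2014, Theorem 9.22). Hence
$$
\sum_j\Big(\sum_{S\ni j}f_S(y_j,\mathbf x_{S\setminus\{j\}})^2\Big)^{1/2}\le A .
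$$
The $j$th term depends on $\mathbf y$ only through $y_j$, so each term can be maximized separately. ∎

### A.3 Verifying (STEP 2)

Let $J(\mathbf x)=\{j:I_j(\mathbf x)\ge\delta\}$ and $M=1+A/\delta$. By Lemma A.1, $|J(\mathbf x)|\le M-1$. Define
$$
E_S=\big\{\mathbf x_S:\ \mathbb P\big(S\subseteq J(\mathbf X)\mid\mathbf X_S=\mathbf x_S\big)\ge1/2\big\}.
$$
Conditional expectations are defined at every point by integrating out the other coordinates.

**Lemma A.2.** *For every $U$ with $|U|\le d$ and every $\mathbf x_U$,*
$$
\sum_S\mathbb E\big[f_S^2\,\mathbb I(\mathbf X_S\notin E_S)\big]\le2A\delta,\tag{2}
$$
$$
\sum_{S\supseteq U}\mathbb P(\mathbf X_S\in E_S\mid\mathbf X_U=\mathbf x_U)\le2M^{d-|U|}.\tag{3}
$$

*Proof.* Outside $E_S$, the event $S\not\subseteq J(\mathbf X)$ has conditional probability above $1/2$. The left side of (2) is therefore at most
$$
2\,\mathbb E\sum_{S\not\subseteq J(\mathbf X)}f_S^2\le2\,\mathbb E\sum_{j\notin J(\mathbf X)}I_j^2\le2A\delta .
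$$
Similarly, the left side of (3) is at most twice the conditional expected number of sets $S$ with $U\subseteq S\subseteq J(\mathbf X)$. This number never exceeds $M^{d-|U|}$. ∎

### A.4 Verifying (STEP 3)

**Lemma A.3.** *Let $g$ be a continuous function on a cube of dimension at most $d$, uniformly within $a$ of a polynomial of degree at most $\ell$. If $\|g\|_\infty\ge6a$, then $|g|\ge\|g\|_\infty/4$ on a fraction at least $c$ of the cube.*

*Proof.* The polynomial $P$ satisfies $\|P\|_\infty\ge5\|g\|_\infty/6$. By Markov's inequality for derivatives of polynomials, $|P|\ge\|P\|_\infty/2$ on a subcube whose relative side length depends only on $d$ and $\ell$. On that subcube, $|g|\ge(5/12-1/6)\|g\|_\infty$. ∎

Fix $j$ and $y\in[0,1]$. For subsets $R,T$ of $[p]\setminus\{j\}$ of size at most $d-1$, put
$$
h_R(\mathbf x_R)=f_{R\cup\{j\}}(y,\mathbf x_R)^2\,\mathbb I\big((y,\mathbf x_R)\in E_{R\cup\{j\}}\big),
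$$
$$
Z_T=\sum_{R\supseteq T}h_R(\mathbf X_R),\qquad W_T(\mathbf x_T)=\mathbb E[Z_T\mid\mathbf X_T=\mathbf x_T].
$$
Call $T$ *heavy* if $W_T(\mathbf x_T)>\delta^2$ for some $\mathbf x_T$. The empty set is allowed.

If no proper superset of $T$ is heavy, then
$$
\mathbb E[Z_T^2\mid\mathbf X_T=\mathbf x_T]\le W_T(\mathbf x_T)\big(W_T(\mathbf x_T)+2^d\delta^2\big).\tag{4}
$$
To see this, expand the square, fix $R\supseteq T$, and group the sets $R'\supseteq T$ according to $T'=R\cap R'$. Independence gives $\mathbb E[h_{R'}\mid\mathbf X_R]=\mathbb E[h_{R'}\mid\mathbf X_{T'}]$. The sum of these terms over one group is at most $W_{T'}(\mathbf X_{T'})$. This equals $W_T(\mathbf x_T)$ for $T'=T$, and is at most $\delta^2$ for each of the fewer than $2^d$ other groups. Multiplying by $h_R$, taking expectations and summing over $R$ proves (4).

**Case 1: no set is heavy.** Write $Z=Z_\emptyset$. By (4), $\mathbb EZ^2\le(1+2^d)\delta^2\,\mathbb EZ$. Hölder's inequality gives $(\mathbb EZ)^3\le(\mathbb EZ^{1/2})^2\,\mathbb EZ^2$. Since $Z^{1/2}\le I_j(\mathbf X)$, we obtain
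$$
\mathbb EZ_\emptyset\le C\delta\,\mathbb EI_j .\tag{5}
$$

**Case 2: some set is heavy.** Choose a heavy set $T$ that is maximal under inclusion, and a point $\mathbf x_T$ with $W_T(\mathbf x_T)>\delta^2$. Let $k=|T|\le d-1$. Condition on $\mathbf X_T=\mathbf x_T$, and denote the coordinates outside $T\cup\{j\}$ by $\mathbf z$.

By (4) and the Paley–Zygmund inequality, $Z_T\ge\delta^2/4$ with probability at least $2c_0:=9/\{16(1+2^d)\}$. Let
$$
\mathcal R(\mathbf z)=\{R\supseteq T:(y,\mathbf X_R)\in E_{R\cup\{j\}}\}.
$$
By (3) with $U=T\cup\{j\}$, the expected size of $\mathcal R(\mathbf z)$ is at most $2M^{d-1-k}$. By Markov's inequality, there is a set of $\mathbf z$ of probability at least $c_0$ on which
$$
Z_T\ge\delta^2/4\quad\text{and}\quad|\mathcal R(\mathbf z)|\le2M^{d-1-k}/c_0\le C\delta^{-(d-1-k)}.
$$

Fix such a $\mathbf z$. Let $(e_R)_{R\in\mathcal R(\mathbf z)}$ be the unit vector in the direction of $(f_{R\cup\{j\}}(y,\mathbf x_T,\mathbf z))_{R\in\mathcal R(\mathbf z)}$. Keeping $\mathcal R(\mathbf z)$ and this vector fixed, define
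$$
g(\mathbf x'_T)=\sum_{R\in\mathcal R(\mathbf z)}e_R\,f_{R\cup\{j\}}(y,\mathbf x_T',\mathbf z).
$$
Then $g(\mathbf x_T)\ge\delta/2$. By the Cauchy–Schwarz inequality, $|g(\mathbf x'_T)|\le I_j(\mathbf x'_T,\mathbf z)$ for all $\mathbf x_T'$.

Take a cube in $[0,1]^T$ that contains $\mathbf x_T$ and has side $h=c'\delta^{(d+1-k)/(2\alpha)}$. If $c'$ is small, then on this cube $g$ differs from its Taylor polynomial of degree $\ell$ by at most
$$
Ch^\alpha\sum_R|e_R|\le Ch^\alpha|\mathcal R(\mathbf z)|^{1/2}\le\delta/12 .
$$
By Lemma A.3, $I_j(\cdot,\mathbf z)\ge\delta/8$ on a set of volume at least $ch^k$. For $k=0$ this holds directly. Integrating over $\mathbf z$ gives, for a constant $c_1>0$,
$$
\mathbb EI_j\ge c\,\delta^{1+k(d+1-k)/(2\alpha)}\ge c_1\delta^{1+\kappa/(2\alpha)}.\tag{6}
$$

### A.5 Verifying (STEP 4)

Let $J=\{j:\mathbb EI_j\ge c_1\delta^{1+\kappa/(2\alpha)}\}$. By Lemma A.1,
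$$
|J|\le C\delta^{-1-\kappa/(2\alpha)}=C\delta^{1-1/\rho}.\tag{7}
$$
If $j\notin J$, then (6) rules out Case 2 for every $y$. Integrating (5) over $y$ and using (2), we get
$$
\sum_{S\not\subseteq J}\|f_S\|^2\le2A\delta+\sum_{j\notin J}\sum_{S\ni j}\mathbb E\big[f_S^2\,\mathbb I(\mathbf X_S\in E_S)\big]\le2A\delta+C\delta\sum_j\mathbb EI_j\le C\delta .\tag{8}
$$
Replacing $\delta$ by a constant multiple proves the upper bound. ∎

## B Proofs of the lower bounds in Theorems 3.1 and 3.2

### B.1 Random signs

For $s\le d$, integers $m,N\ge1$ and signs $\omega=(\omega_{\mathbf i,\mathbf t})$, define a function of $sm$ variables by
$$
F_\omega(\mathbf z)=\sum_{\mathbf i\in[m]^s}\sum_{\mathbf t\in[N]^s}\omega_{\mathbf i,\mathbf t}\prod_{l=1}^s\psi_{N,t_l}(z_{l,i_l}).\tag{9}
$$
For fixed $\mathbf i$, the inner sum is a sum-to-zero component. Its summands are rescalings of one smooth bump with nonoverlapping supports, so its Hölder norm is at most $CN^\alpha$.

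**Lemma B.1.** *At least half of all $\omega$ satisfy $\|F_\omega\|_\infty\le\{6s\,m^{s+1}\log(2N)\}^{1/2}$.*

*Proof.* Each variable activates at most one index $t$. Given these indices, $F_\omega$ is affine in each of $sm$ numbers lying in $[-1,1]$, so its modulus is largest at a vertex. Thus $\|F_\omega\|_\infty$ is at most the largest modulus among $(2N)^{sm}$ signed sums of $m^s$ distinct coordinates of $\omega$. For uniform $\omega$, Hoeffding's inequality and a union bound give a failure probability of at most $2(2N)^{sm}(2N)^{-3sm}\le1/2$. ∎

### B.2 Lower bound in Theorem 3.1

Choose the signs in (1) by applying Lemma B.1 with its parameter $N$ equal to one. At most one address $\mathbf t$ is active at any point, so $\|f\|_\infty\le Cam^{(s+1)/2}=Cc_2$.

Different pairs $(\mathbf t,\mathbf i)$ involve different sets of $d$ variables. Each component is therefore a single product of bumps, with Hölder norm at most $CaN^\alpha\le Cc_2$. Hence $f\in\mathcal F_p$ if $c_2$ is small. By orthogonality,
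$$
r^2:=\|f\|^2=a^2m^s\|\psi\|^{2d}=c_2^2\|\psi\|^{2d}/m .
$$
The number $Q=mN^k$ of leaves satisfies
$$
m^{1+\kappa/(2\alpha)}\le Q\le2^km^{1+\kappa/(2\alpha)}.
$$

Every component contains exactly one leaf, and the components containing a given leaf have total squared norm $r^2/Q$. So $|J|<Q/2$ implies $\sum_{S\not\subseteq J}\|f_S\|^2>r^2/2$. Taking $m=\lfloor c_2^2\|\psi\|^{2d}/(2\delta)\rfloor$ gives $r^2/2\ge\delta$, and hence $V(\delta)\ge Q/2\ge c\delta^{-1-\kappa/(2\alpha)}$. ∎

### B.3 Lower bound in Theorem 3.2

Take $m=\lceil(n/\log p)^\rho\rceil$ in (1). Then $m\le Q\le Cn$ and $mQ\ge m^{1/\rho}\ge n/\log p$. Since $p\ge n^3$, we can reserve the address and shared variables and still give each leaf its own pool of $q=\lceil\sqrt p\,\rceil$ variables.

Choosing one variable from each pool defines a member of $\mathcal F_p$. A Hamming ball of radius $Q/2$ in $[q]^Q$ has at most $2^Qq^{Q/2}$ points. A greedy selection therefore gives at least $(\sqrt q/2)^Q\ge p^{Q/8}$ choices, any two of which differ in at least $Q/2$ leaves. The corresponding functions satisfy
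$$
r^2\le\|f-f'\|^2\le2r^2 .
$$
The Kullback–Leibler divergence between their data distributions is at most
$$
\Lambda nr^2\le\Lambda c_2^2n/m\le\Lambda c_2^2\,Q\log p .
$$
For small $c_2$, Fano's inequality shows that every test among these functions has maximal error probability at least $1/2$. Hence $\mathfrak M_{n,p}\ge r^2/8\ge c\min\{1,(\log p/n)^\rho\}$. ∎

## C Approximation and the upper bound in Theorem 3.2

### C.1 Two approximations

Let $f\in\mathcal F_p$ and $\delta\in(0,1]$, and let $J$ satisfy (7) and (8). Put $a=\delta^{(d+1)/2}$. By (2), and by (3) with $U=\emptyset$,
$$
\sum_S\int\min(f_S^2,a^2)\le2A\delta+2M^da^2\le C\delta .\tag{10}
$$
Let $\Pi_S$ be the operator that subtracts the mean in each coordinate of $S$ in turn. It is the orthogonal projection of $L_2([0,1]^S)$ onto the sum-to-zero functions.

**Lemma C.1.** *The class $\mathcal F_p$ has a $C\sqrt\delta$-net $\mathcal G\subseteq\mathcal F_p$ with*
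$$
\log|\mathcal G|\le C\delta^{1-1/\rho}\log(2p)+C\delta^{1-1/\tau}\log(2/\delta).
$$

*Proof.* Divide each axis into $N=\lceil Ca^{-1/\alpha}\rceil$ equal intervals. On each cell, $f_S$ is then within $a$ of a Taylor polynomial of degree $\ell$. For $S\subseteq J$, keep a cell if $\sup|f_S|\ge6a$ on it. Let $g_S$ be the Taylor polynomial on kept cells and zero elsewhere.

By Lemma A.3, $|f_S|\ge a$ on a fixed fraction of each kept cell. By (10), the total volume of the kept cells, summed over $S$, is at most $C\delta/a^2=C\delta^{-d}$. Their number is therefore at most
$$
K_1=C\delta^{-d}N^d\le C\delta^{1-1/\tau}.
$$
On kept cells the error is at most $a$. On the other cells, $f_S^2\le36\min(f_S^2,a^2)$. Thus $\sum_{S\subseteq J}\|f_S-g_S\|^2\le C\delta$. Together with (8), this shows that $g=\sum_{S\subseteq J}\Pi_Sg_S$ satisfies $\|f-g\|^2\le C\delta$.

To specify $g$, choose $J$, then at most $K_1$ pairs $(S,\text{cell})$ out of at most $(1+|J|N)^d\le C\delta^{-C}$, and then a bounded number of bounded coefficients for each pair. Rounding these coefficients to multiples of $\sqrt\delta/K_1$ moves $g$ by at most $C\sqrt\delta$. Counting the choices gives the stated bound. Moving the net points into $\mathcal F_p$ at most doubles the radius. ∎

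**Lemma C.2.** *Let $\Delta_1,\dots,\Delta_N$ partition $[0,1]$ into $N=\lceil a^{-1/\min(\alpha,1)}\rceil$ equal intervals. There is a function*
$$
\bar f(\mathbf x)=\sum_{S\subseteq J,\ 1\le|S|\le d}\ \sum_{\mathbf t\in[N]^S}v_{S,\mathbf t}\prod_{j\in S}\big(\mathbb I(x_j\in\Delta_{t_j})-1/N\big)\tag{11}
$$
*with at most $C\delta^{-\lambda}$ terms, such that $|v_{S,\mathbf t}|\le L$, $\|\bar f\|_\infty\le B$ and $\|f-\bar f\|^2\le C\delta$.*

*Proof.* Let $\bar f$ be the conditional expectation of $f$, under the uniform law, given the intervals containing $x_j$ for $j\in J$. Then $\|\bar f\|_\infty\le B$. For $S\subseteq J$, its component $\bar f_S$ takes on each cell the average $v_{S,\mathbf t}$ of $f_S$. Its other components vanish. The identity $\bar f_S=\Pi_S\bar f_S$ gives (11), with at most $(1+|J|N)^d\le C\delta^{-\lambda}$ terms.

The oscillation of $f_S$ on a cell is at most $Ca$. So on each cell, either $|f_S|\ge a$ everywhere or $|f_S|\le(C+1)a$ everywhere. In both cases, the integral of $(f_S-\bar f_S)^2$ over the cell is at most a constant times that of $\min(f_S^2,a^2)$. Now apply (8) and (10). ∎

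### C.2 Upper bound in Theorem 3.2

For $g$ bounded by a fixed constant, Gaussian integration gives
$$
\mathbb E_0\,\mathcal L(g)^{1/2}=\big(\mathbb E_0\,e^{-(g-f_0)^2(\mathbf X)/8}\big)^n\le e^{-cn\|g-f_0\|^2}.\tag{12}
$$
Let $\hat f$ maximize the likelihood over the net $\mathcal G$ of Lemma C.1. By (12),
$$
\mathbb E_0\big[e^{cn\|\hat f-f_0\|^2}\mathcal L(\hat f)^{1/2}\big]\le|\mathcal G| .
$$
Comparison with the net point nearest to $f_0$ gives $\mathbb E_0\log\mathcal L(\hat f)\ge-Cn\delta$. By Jensen's inequality,
$$
\mathbb E_0\|\hat f-f_0\|^2\le C\delta+Cn^{-1}\log|\mathcal G| .
$$
If $\log p\le n$, take $\delta=\max\{(\log p/n)^\rho,(\log n/n)^\tau\}$. Lemma C.1 then gives $\log|\mathcal G|\le Cn\delta$. If $\log p>n$, the estimator $\hat f=0$ suffices. ∎

## D Proofs of Theorems 3.3 and 3.5

### D.1 Prior mass

**Lemma D.1.** *Let $\bar f$ be as in Lemma C.2, with $N\le n$ and at most $K_0$ terms, where $1\le K_0\le n/2^d$. For large $n$, the set*
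$$
\mathcal B=\{f:\|f-\bar f\|\le1/n,\ \|f\|_\infty\le B+1/n\}
$$
*satisfies*
$$
\pi(\mathcal B)\ge e^{-CK_0\log(np)},\qquad\pi^{\rm urn}(\mathcal B)\ge e^{-|J|\log p-CK_0\log n}.
$$

*Proof.* Let $H_b(x)=\mathbb I(x\ge b)$. Expanding (11) writes $\bar f$ as a sum of $K\le2^dK_0$ terms of the form
$$
\pm v\prod_{j\in S}\{H_{b_j}(x_j)-(1-b_j)\},\qquad b_j\in\{1/N,\dots,(N-1)/N\}.
$$
This formula extends $\bar f$ to $\mathbb R^p$ without changing its supremum norm.

First replace each $H_b$ by $s_b(x)=\sigma((x-b)/\gamma_0)$, where $\gamma_0=n^{-6}$. The result is $\mathbb E\bar f(\mathbf x+\gamma_0\mathbf U)$, where $\mathbf U$ has independent standard logistic coordinates. It is therefore bounded by $B$. Since $\|H_b-s_b\|\le\gamma_0^{1/2}=n^{-3}$, it is within $Cn^{-2}$ of $\bar f$ in $L_2$.

Next replace each $1-b$ by $\int_0^1s_b$. This changes the function by at most $Cn^{-2}$ uniformly. Because $s_b-\int s_b=-(\int s_b)\,\phi(\cdot\mid b,\gamma_0)$, we obtain a network with $K$ nodes and $|\beta_k|\le L$.

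We have $\int s_b\ge1/(2n)$. The derivatives of the network in its numerical parameters are thus bounded by a fixed power of $n$ in a polynomially small neighborhood of these values. For a large constant $C_1$, increasing each parameter by at most $n^{-C_1}$ keeps the network in $\mathcal B$. The prior densities on these intervals are at least $n^{-C}$. The value of $K$, the sizes $|S_k|$ and these intervals together contribute a factor of at least $n^{-CK_0}$ to the prior probability.

Under $\pi$, the required sets $S_k$ have probability at least $p^{-dK}$ given their sizes. Under $\pi^{\rm urn}$, a prescribed sequence of $t\le dK$ draws from $J$ has probability at least $p^{-|J|}/t!$. Both bounds follow. ∎

**Lemma D.2.** *Let $\Pi$ be a prior, $\eta\ge1$ and $n\delta\ge1$. If $\mathcal B\subseteq\{\|f-f_0\|^2\le C\delta\}$, then for every $\zeta>0$,*
$$
\mathbb P_0\Big(\int\mathcal L^{1/\eta}d\Pi<\Pi(\mathcal B)e^{-\zeta n\delta}\Big)\le C/\zeta .
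$$

*Proof.* For $f\in\mathcal B$, we have $\mathbb E_0|\log\mathcal L(f)|\le Cn\delta+C\sqrt{n\delta}\le Cn\delta$. Apply Jensen's inequality to $\Pi(\cdot\mid\mathcal B)$, and then Markov's inequality. ∎

If $\xi>B$ and $n$ is large, truncating either prior at $\xi$ can only increase the mass of the set $\mathcal B$ in Lemma D.1.

### D.2 Proof of Theorem 3.3

Suppose that $\log p=o(n)$. The event
$$
\mathcal T=\Big\{\sum_i(Y_i-f_0(\mathbf X_i))^2\le n\big(1+\varepsilon/(2\Lambda)\big)\Big\}
$$
has $\mathbb P_0$-probability tending to one, uniformly in $f_0$.

Let $\|f\|_\infty\le\xi$ and $\|f-f_0\|^2>\varepsilon$. When the data come from $f$, the summands are nonnegative, have mean at least $1+\varepsilon/\Lambda$, and have bounded second moment. The Chernoff bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives
$$
\mathbb E_0[\mathcal L(f)\,\mathbb I(\mathcal T)]=\mathbb P_f(\mathcal T)\le e^{-cn\varepsilon^2}.
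$$
Apply Lemma C.2 to $f_0$ with a fixed $\delta$, and then Lemmas D.1 and D.2. The expected posterior probability in the theorem is at most
$$
o(1)+C/\zeta+\exp\{-cn\varepsilon^2+\zeta n\delta+C\delta^{-\lambda}\log(np)\}.
$$
Choose $\zeta$ large and then $\delta<c\varepsilon^2/(2\zeta)$. The last term tends to zero, which proves sufficiency.

Conversely, uniform posterior consistency implies that the risk of the posterior mean tends to zero uniformly, because $\|f-f_0\|\le\xi+B$. If $\log p\ge cn$ along a subsequence, this contradicts Theorem 3.2. ∎

### D.3 Proof of Theorem 3.5

We use the prior mass argument for tempered posteriors (Bhattacharya et al., 2019). Apply Lemma C.2 to $f_0$ with $\delta=(\log p/n)^\rho$. By (7), $|J|\log p\le Cn\delta$.

The condition $\nu>\nu_1$ means that $(1-\nu)\rho(1+\lambda)<1$. Hence $\delta^{-\lambda}\log n=o(n\delta)$. Lemma D.1 therefore applies and gives $\pi^{\rm urn}_\xi(\mathcal B)\ge e^{-Cn\delta}$.

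By (12), and by Lemma D.2 with $\zeta=\sqrt{M_n}$, the expected posterior probability in the theorem is at most
$$
C/\sqrt{M_n}+\exp\{-(cM_n-\sqrt{M_n}-C)n\delta\}.
$$
This tends to zero uniformly in $f_0$. ∎

## E Proof of Theorem 3.4

We construct a true function whose neighborhood has too little prior mass to compete with the empty network. This general route to posterior lower bounds is that of Castillo (2008).

**(STEP 1) A separated family.** Put
$$
n_*=\frac{n\log n}{\log p}\in[n^{1-\nu},n],\qquad N=\lceil n_*^{1/(2\alpha+d)}\rceil,\qquad a=c_3N^{-\alpha}.
$$
Let $m$ be either $1$ or $m_*=\lfloor\{N^{2\alpha}/\log(2N)\}^{1/(d+1)}\rfloor$. Define $f_\omega=aF_\omega$ by (9) with $s=d$. There are $D=(mN)^d\le Cn$ signs, and $D$ is at least a positive power of $n$.

If $c_3$ is small, Lemma B.1 shows that $f_\omega\in\mathcal F_p$ for at least half of all $\omega$. Every $f_\omega$ has squared norm $r^2=a^2m^d\|\psi\|^{2d}$. We have $r\le B$ and $nr^2\to\infty$, and
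$$
nr^2\le c_3^2Dn/n_* .\tag{13}
$$

A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the sign vectors. A greedy selection thus gives a set $\Omega$ of at least $e^{D/8}/2$ admissible vectors with $\|f_\omega-f_{\omega'}\|\ge r$ for $\omega\ne\omega'$.

Let $\mathcal S$ be the collection of the $m^d$ component sets in (9), and define
$$
|f|_*^2=\sum_{S\in\mathcal S}\int_{[0,1/2]^S}f_S^2\le\|f\|^2 .
$$
The bumps are supported in $[0,1/2]$, so the family is also $r$-separated in $|\cdot|_*$.

**(STEP 2) Some member needs many nodes.** The sigmoid is increasing, so its integral over $[0,1]$ is at least half its value at $1/2$. Hence $|\phi(x\mid b,\gamma)|\le1$ on $[0,1/2]$, for all $b$ and $\gamma$.

Two distinct functions $\phi(\cdot\mid b,\gamma)$ agree at no more than two points. Indeed, after clearing denominators, their difference is a linear combination of at most three real exponentials. Their subgraphs therefore cannot shatter four points, since the two alternating patterns would force three crossings. A uniformly bounded class whose subgraphs have bounded VC dimension has $L_2$ covering numbers at most $(2/\varepsilon)^C$ for $\varepsilon\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

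Let $\mathcal N$ be the set of networks in which all $|\beta_k|\le n$ and at most $K_*=\lfloor c_4D/\log n\rfloor$ nodes have $S_k\in\mathcal S$. Only those nodes affect $|\cdot|_*$. Approximate each of their factors in $L_2[0,1/2]$, and each of their coefficients, to within $n^{-4}$. The total error is at most $Cn^{-2}\le r/8$. So $\mathcal N$ has an $r/8$-net in $|\cdot|_*$ of size at most $n^{C_2K_*}$, where $C_2$ does not depend on $c_3$ or $c_4$.

Take $c_4=1/(16C_2)$. The net then has fewer points than $\Omega$. If every $f_\omega$ with $\omega\in\Omega$ were within $r/4$ of $\mathcal N$, two of them would be within $3r/8$ of the same net point, contradicting the separation. Hence some $f_0=f_\omega$ has the property that
$$
\mathcal A=\{f:\|f-f_0\|\le r/4\}\quad\text{is disjoint from }\mathcal N .
$$

**(STEP 3) Prior mass of $\mathcal A$.** Under $\pi$, each of at most $n$ nodes independently has $S_k\in\mathcal S$ with probability at most $m^d/\binom pd\le dm/p$. Since $p\ge n^3$, the probability of more than $K_*$ such nodes is at most
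$$
(ndm/p)^{K_*}\le p^{-K_*/4}\le\exp\{-c_4Dn/(8n_*)\}.
$$
By (13), we may choose $c_3$ so small that this is at most $e^{-2\Lambda nr^2}$. Adding the probability that some $|\beta_k|$ exceeds $n$ gives
$$
\pi(\mathcal A)\le e^{-2\Lambda nr^2}+2ne^{-n^2/(2\sigma_\beta^2)}.\tag{14}
$$

**(STEP 4) Posterior mass of $\mathcal A$.** For large $n$, the empty network $f=0$ has prior mass at least $1/2$, and it survives every truncation. The variable $-\log\mathcal L(0)$ has mean at most $\Lambda nr^2/2$ and variance at most $Cnr^2$. So $\mathcal L(0)^{1/\eta}\ge e^{-\Lambda nr^2}$ with probability tending to one.

Since $\mathbb E_0\mathcal L(f)^{1/\eta}\le1$ for every $f$, inequality (14) and $r\le B$ yield
$$
\mathbb E_0\,\pi_{\xi,\eta}(\mathcal A\mid\mathcal D^{(n)})\le o(1)+2e^{\Lambda nr^2}\pi(\mathcal A)\to0 .
$$

It remains to evaluate $r$. For $m=m_*$, using $\tau<1/(d+1)$,
$$
r^2\ge c\,n_*^{-\tau}(\log n)^{-d/(d+1)}\ge\frac c{\log n}\Big(\frac{\log p}n\Big)^\tau .
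$$
For $m=1$, the function $f_0$ has a single component and $r^2\ge c\,n_*^{-2\alpha/(2\alpha+d)}$. Both assertions follow. ∎
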